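# CONVERGENCE OF THE UNDISCRETIZED LAGGED DIFFUSIVITY ITERATION FOR TOTAL VARIATION DENOISING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lagged diffusivity iteration minimizes a smoothed total variation functional by solving a sequence of linear diffusion problems. Dobson and Vogel proved that it converges on each fixed finite element space, and suggested that convergence might fail without discretization. We show that it does not fail. On a bounded convex domain, with fixed positive smoothing parameter, the iteration converges in $L^2$ and in energy for all $L^2$ data and all initial guesses in $L^2\cap W^{1,1}$, even when the minimizer has jumps. For bounded data the energy error after $\nu$ steps is $O(\log\nu/\nu)$, and this order is optimal in the worst case over initial guesses. The same upper bound holds for forward differences on a cube, uniformly in the grid spacing $h$. On these grids, for uniformly bounded data, the error is also halved every $O(h^{-4/3})$ steps, and the exponent $4/3$ is sharp.

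**Key Words.** denoising, total variation, lagged diffusivity, mesh independence, convergence analysis.

**AMS(MOS) subject classification.** 49M05, 65K10

## 1. Introduction.

Suppose that a noisy image $z$ is observed on a bounded, open, convex set $\Omega\subset\mathbb R^d$, $d\ge1$. Total variation denoising, introduced by Rudin, Osher, and Fatemi [14], aims to remove the noise while keeping the edges. In its smoothed and penalized form it consists of minimizing

$$f(u)=\frac12\|u-z\|^2+\alpha J(u),\qquad J(u)=\int_\Omega|\nabla u|_\beta,\qquad |\xi|_\beta=\sqrt{|\xi|^2+\beta^2}.\tag{1.1}$$

Throughout, $\alpha>0$ and $\beta>0$ are fixed, $\|\cdot\|$ is the $L^2$ norm, and $\|\cdot\|_p$ is the $L^p$ norm. The minimizer $u^*$ lies in $BV(\Omega)$ and may be discontinuous.

Vogel and Oman [17] proposed to compute $u^*$ by the lagged diffusivity iteration

$$(I+\alpha L(u^\nu))\,u^{\nu+1}=z,\qquad L(u)v=-\nabla\cdot\Big(\frac{\nabla v}{|\nabla u|_\beta}\Big),\tag{1.2}$$

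with natural boundary conditions. This is an instance of half quadratic regularization [7], and is also known as the Kačanov method or as iteratively reweighted least squares.

Dobson and Vogel [11, Theorem 4.1] showed that (1.2) converges from every initial guess when it is posed on a fixed finite dimensional subspace of $W^{1,\infty}(\Omega)$. Their proof uses an $H^1$ bound which blows up under mesh refinement. In [11, Remark 2] they raise the possibility that the undiscretized iteration fails to converge when $u^*$ is not smooth.

Chan and Mulet [6], building on Voss and Eckhardt [18], later proved linear convergence of the discrete iteration. Beck [4] obtained nonasymptotic $O(1/\nu)$ bounds for reweighted least squares. These results are finite dimensional, and their constants depend on the discretization. In function space, Chambolle and Lions [5] and Aubert and Vese [3] prove convergence after giving the integrand quadratic growth, which forces the minimizer into $H^1(\Omega)$. Diening, Fornasier, Tomasi, and Wank [10] obtain rates for the $p$-Laplacian, $1<p\le2$, by truncating the diffusivity on both sides. We know of no earlier convergence theorem for (1.2) itself in function space that allows $u^*$ to jump.

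This paper supplies such a theorem, for all $z\in L^2(\Omega)$ and $u^0\in L^2(\Omega)\cap W^{1,1}(\Omega)$. If $M=\|z\|_\infty$ is finite, we also prove

$$\frac12\|u^{\nu_0+n}-u^*\|^2\le f(u^{\nu_0+n})-f(u^*)\le f(0)\,\frac{24\log n+C(1+M/\alpha)(1+M/\beta)}{n},\qquad n\ge1.\tag{1.3}$$

Here $C$ depends only on $\Omega$. The initial guess enters only through the delay $\nu_0$, which grows like $\log\log J(u^0)$.

The proof uses the relative entropy of $|\nabla u^\nu|_\beta$ in place of an $H^1$ bound. Entropy arguments for alternating minimization go back to Csiszár and Tusnády [9], and Straszak and Vishnoi [16] use a logarithmic potential of this kind for a *damped* reweighting scheme. We compare the iterates with a mollified minimizer whose scale depends on the iteration count. This device is taken from Jacobs, Léger, Li, and Osher [12]. Chizat [8] combined it with entropy to obtain $\log\nu/\nu$ rates for mirror descent on measures, under a smoothness assumption and a step size restriction. Iteration (1.2) has no step size, and its entropy inequality has a defect proportional to the Lipschitz constant of the comparison function. We show that the defect is also proportional to the decrease of $f$, so that it can be absorbed on dyadic blocks of iterations.

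Section 2 constructs the comparison functions, and Section 3 defines the iteration in function space. Section 4 proves convergence and (1.3). It also shows that (1.3) holds uniformly in the mesh for forward differences on a cube, and up to an $O(\sqrt h)$ discretization error for standard finite elements. Section 5 shows that the order in (1.3) is optimal, including the logarithm. Section 6 treats linear convergence and finds its sharp dependence on the grid spacing.

## 2. Mathematical Preliminaries.

For $u\in BV(\Omega)$, $J(u)$ denotes the total variation of the $\mathbb R^{d+1}$-valued measure $(Du,\beta\,dx)$. For other $u\in L^2(\Omega)$ we set $J(u)=\infty$. This functional is convex and lower semicontinuous on $L^2(\Omega)$, it agrees with (1.1) on $W^{1,1}(\Omega)$, and $f$ has a unique minimizer in $L^2(\Omega)$. See [1] and [11, Theorem 2.1].

We treat three settings together. In each, $V$ is the space containing the iterates.

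**(C)** *Continuous.* $V=L^2(\Omega)\cap W^{1,1}(\Omega)$, and $u^*$ minimizes $f$ over $L^2(\Omega)$. In general $u^*\notin V$.

**(G)** *Galerkin.* $V$ is a finite dimensional subspace of $W^{1,\infty}(\Omega)$, and $u^*$ minimizes $f$ over $V$. This is the setting of [11].

**(D)** *Differences.* $V$ consists of all functions on $\{0,\dots,N-1\}^d$, $z\in V$, and $h=1/N$. Integrals mean $h^d\sum_i$. We set $(\nabla u)_j(i)=(u(i+e_j)-u(i))/h$ if $i_j<N-1$, and $(\nabla u)_j(i)=0$ otherwise. Again $u^*$ minimizes $f$ over $V$.

In all three settings, strong convexity gives

$$\tfrac12\|u-u^*\|^2\le f(u)-f(u^*),\qquad u\in V.\tag{2.1}$$

Unless stated otherwise, $C$ denotes a constant depending only on $\Omega$, or only on $d$ in setting (D).

**LEMMA 2.1.** *Let $u\in L^2(\Omega)\cap BV(\Omega)$. There are functions $u_\varepsilon\in C^\infty(\overline\Omega)$, $0<\varepsilon\le\frac12$, such that $u_\varepsilon\to u$ in $L^2$ as $\varepsilon\to0$, $\|\nabla^2u_\varepsilon\|_1\le CJ(u)/\varepsilon$, and*

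$$J(u_\varepsilon)\le(1-\varepsilon)^{-d}J(u),\qquad\|u_\varepsilon-u\|_1\le C\varepsilon J(u).\tag{2.2}$$

*If $u$ is bounded, then also*

$$\|u_\varepsilon\|_\infty\le\|u\|_\infty,\qquad\|\nabla u_\varepsilon\|_\infty\le C\|u\|_\infty/\varepsilon.\tag{2.3}$$

*Proof.* Fix $\eta\in C_0^\infty(\Omega)$ with $\eta\ge0$ and $\int\eta=1$. Put

$$u_\varepsilon(x)=\int_\Omega u((1-\varepsilon)x+\varepsilon y)\,\eta(y)\,dy=\int_\Omega k(x,w)u(w)\,dw,\qquad k(x,w)=\varepsilon^{-d}\eta\Big(\frac{w-(1-\varepsilon)x}{\varepsilon}\Big).$$

Smoothness and (2.3) follow from these formulas. The maps $u\mapsto u_\varepsilon$ are uniformly bounded on $L^2$, and $u_\varepsilon\to u$ uniformly when $u\in C(\overline\Omega)$. This gives the $L^2$ convergence.

By convexity of $\Omega$, $k(x,\cdot)$ is a probability density in $C_0^\infty(\Omega)$ for each $x\in\Omega$. Hence $\nabla u_\varepsilon(x)=(1-\varepsilon)\int k(x,\cdot)\,dDu$, and

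$$|\nabla u_\varepsilon(x)|_\beta\le\int_\Omega k(x,\cdot)\,d|(Du,\beta\,dw)|.$$

Since $\int k(x,w)\,dx\le(1-\varepsilon)^{-d}$, the first part of (2.2) follows. Differentiating $k$ once more gives the bound on $\nabla^2u_\varepsilon$.

Finally, for smooth $u$,

$$|u((1-\varepsilon)x+\varepsilon y)-u(x)|\le\operatorname{diam}(\Omega)\int_0^\varepsilon|\nabla u((1-t)x+ty)|\,dt.$$

Integration gives $\|u_\varepsilon-u\|_1\le2^d\operatorname{diam}(\Omega)\,\varepsilon\|\nabla u\|_1$. This extends to $BV$, because every $u\in BV(\Omega)$ is an $L^1$ limit of smooth functions $u_j$ with $\|\nabla u_j\|_1\to|Du|(\Omega)$ [2, Theorem 3.9]. $\square$

**LEMMA 2.2.** *In setting (C) or (D), let $M=\|z\|_\infty<\infty$. Then $\|u^*\|_\infty\le M$, and for each $\varepsilon\in(0,\frac12]$ there is $v\in V$ with*

$$f(v)\le f(u^*)+A\varepsilon,\qquad|\nabla v|_\beta\le\beta\mu/\varepsilon,\tag{2.4}$$

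*where $A=C(1+M/\alpha)f(0)$ and $\mu=1+CM/\beta$.*

*Proof.* Truncation at $\pm M$ increases neither term of $f$. For $J$ in setting (C), this follows by truncating $u_\varepsilon$ and using (2.2) and lower semicontinuity. By uniqueness, $\|u^*\|_\infty\le M$.

Suppose that $v$ has the properties (2.2) and (2.3) of $u_\varepsilon$, with $u=u^*$. Then

$$f(v)-f(u^*)\le2M\|v-u^*\|_1+\alpha\big((1-\varepsilon)^{-d}-1\big)J(u^*)\le C\varepsilon(M+\alpha)J(u^*).$$

Since $\alpha J(u^*)\le f(0)$, this gives (2.4) and settles (C).

In setting (D), if $\varepsilon<1/(N+1)$ we take $v=u^*$, for which $|\nabla v|\le2\sqrt d\,MN$. Otherwise, after decreasing $\varepsilon$ by a factor of at most two, we may assume that $\varepsilon=m/(N+m)$ for an integer $1\le m\le N$. Then $\varepsilon\le mh\le2\varepsilon$. Write $u=u^*$ and $\theta=1-\varepsilon$, and define

$$(T_si)_j=\lfloor\theta(i_j+s_j)\rfloor,\qquad v(i)=m^{-d}\int_{(0,m)^d}u(T_si)\,ds.$$

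Each $T_s$ maps the grid into itself. It remains to verify (2.2) and (2.3) for $v$.

The value $v(i)$ is the mean of $t\mapsto u(\lfloor\theta t\rfloor)$ over the cube $i+(0,m)^d$. Neighboring values therefore differ by at most $2\|u\|_\infty/m$, and (2.3) follows.

Next, $T_s(i+e_j)$ equals $T_si$ or $T_si+e_j$, so $|\nabla(u\circ T_s)(i)|\le|\nabla u(T_si)|$. The cubes $i+(0,m)^d$ cover each point at most $m^d$ times, and $\{t:\lfloor\theta t\rfloor=l\}$ has volume $\theta^{-d}$. Thus for each grid point $l$, the mean over $s$ of $\#\{i:T_si=l\}$ is at most $\theta^{-d}$. By convexity, $J(v)\le\theta^{-d}J(u)$.

Finally, $T_s$ is a composition of $d$ maps, each acting on one coordinate. Each of them moves a point by at most $m$ grid steps, and so changes $u$ by at most $2mh\|\nabla u\|_1$ in $L^1$. Each is at most two-to-one, because $\theta\ge\frac12$. A telescoping sum gives $\|u\circ T_s-u\|_1\le d\,2^dmh\,J(u)$, which completes (2.2). $\square$

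## 3. Fixed point iteration.

The operator in (1.2) need not be uniformly elliptic, so we define each step variationally. For $u\in V$ and $a=|\nabla u|_\beta$, let

$$V_a=\Big\{v\in V:\int\frac{|\nabla v|^2}{a}<\infty\Big\}.$$

Since $a$ is integrable and $a\ge\beta$, this space contains $u$ and every $v\in V$ with $\nabla v\in L^2$. It is a Hilbert space with squared norm $\|v\|^2+\alpha\int|\nabla v|^2/a$. Completeness follows from $\|\nabla v\|_1^2\le\int a\cdot\int|\nabla v|^2/a$.

Given $u^\nu\in V$, put $a_\nu=|\nabla u^\nu|_\beta$. Let $u^{\nu+1}$ be the unique minimizer over $V$ of the auxiliary functional

$$q_\nu(v)=\frac12\|v-z\|^2+\frac\alpha2\int\Big(\frac{|\nabla v|_\beta^2}{a_\nu}+a_\nu\Big)=f(v)+\frac\alpha2\int\frac{(|\nabla v|_\beta-a_\nu)^2}{a_\nu},\tag{3.1}$$

which is finite exactly on $V_{a_\nu}$. Equivalently, $u^{\nu+1}\in V_{a_\nu}$ and

$$\langle u^{\nu+1}-z,\varphi\rangle+\alpha\int\frac{\nabla u^{\nu+1}\cdot\nabla\varphi}{a_\nu}=0\qquad\text{for all }\varphi\in V_{a_\nu}.\tag{3.2}$$

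This is the weak form of (1.2). In setting (G) it is the iteration (4.11)–(4.12) of [11].

The first lemma is a quantitative form of the usual descent property [7, 11].

**LEMMA 3.1.** *For $\nu=0,1,2,\dots$,*

$$f(u^\nu)-f(u^{\nu+1})\ge\alpha\int\frac{(a_{\nu+1}-a_\nu)^2}{a_\nu}.\tag{3.3}$$

*Proof.* Since $q_\nu$ is quadratic with minimizer $u^{\nu+1}$,

$$f(u^\nu)=q_\nu(u^\nu)\ge q_\nu(u^{\nu+1})+\frac\alpha2\int\frac{|\nabla(u^{\nu+1}-u^\nu)|^2}{a_\nu}.$$

Now use (3.1) and $|a_{\nu+1}-a_\nu|\le|\nabla(u^{\nu+1}-u^\nu)|$. $\square$

The second lemma shows that a poor initial guess is forgotten very quickly.

**LEMMA 3.2.** *Let $\nu_0$ be the least integer $\nu\ge1$ with $\alpha J(u^0)\le2^{2^\nu}f(0)$. Then $f(u^{\nu_0})\le3f(0)$.*

*Proof.* Taking $\varphi=u^{\nu+1}$ in (3.2) gives

$$0\le\alpha\int\frac{|\nabla u^{\nu+1}|^2}{a_\nu}=\langle z-u^{\nu+1},u^{\nu+1}\rangle\le\frac14\|z\|^2.$$

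Hence $\|u^{\nu+1}-z\|\le\|z\|$. Since $\beta^2/a_\nu\le\beta$, we also get $\alpha\int a_{\nu+1}^2/a_\nu\le f(0)$. By the Cauchy–Schwarz inequality, $(\alpha J(u^{\nu+1}))^2\le f(0)\,\alpha J(u^\nu)$. Iterating this gives $\alpha J(u^{\nu_0})\le2f(0)$. $\square$

## 4. Global convergence.

Fix $v\in V$ such that $b=|\nabla v|_\beta$ is bounded. For $u\in V$ and $a=|\nabla u|_\beta$, define the relative entropy

$$E(u)=\int\Big(b\log\frac ba-b+a\Big).\tag{4.1}$$

It is finite and nonnegative.

**LEMMA 4.1.** *If $b\le\Lambda\min(a_\nu,a_{\nu+1})$ almost everywhere, then*

$$f(u^{\nu+1})-f(v)\le\alpha\big[E(u^\nu)-E(u^{\nu+1})\big]+\frac\Lambda2\big[f(u^\nu)-f(u^{\nu+1})\big].\tag{4.2}$$

*Proof.* Let $r=a_{\nu+1}/a_\nu$. The functions $r$, $\log r$, and $ra_{\nu+1}$ are integrable. Take $\varphi=u^{\nu+1}-v$ in (3.2), and use $\nabla u^{\nu+1}\cdot\nabla v+\beta^2\le a_{\nu+1}b$. This gives

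$$\frac12\|u^{\nu+1}-z\|^2-\frac12\|v-z\|^2\le\langle u^{\nu+1}-z,u^{\nu+1}-v\rangle\le\alpha\int r\,(b-a_{\nu+1}).$$

Add $\alpha\int(a_{\nu+1}-b)$, and note that $(r-1)a_{\nu+1}\ge a_{\nu+1}-a_\nu$. Then

$$\begin{aligned}f(u^{\nu+1})-f(v)&\le\alpha\int(r-1)(b-a_{\nu+1})\\&\le\alpha\int\big(b\log r-a_{\nu+1}+a_\nu\big)+\alpha\int b\,(r-1-\log r).\end{aligned}$$

The first integral on the last line equals $E(u^\nu)-E(u^{\nu+1})$. In the second,

$$b\,(r-1-\log r)=b\int_1^r\frac{t-1}{t}\,dt\le\frac{b\,(r-1)^2}{2\min(1,r)}\le\frac\Lambda2\,a_\nu(r-1)^2.$$

Lemma 3.1 completes the proof. $\square$

The hypothesis of Lemma 4.1 holds for every $\nu$ as soon as $b\le\Lambda\beta$. No upper bound on the gradients of the iterates is needed. In this case, for all $m\ge0$ and $n\ge1$,

$$f(u^{m+n})-f(v)\le\frac{1+\log\Lambda}{n}\,f(u^m)+\frac{\Lambda}{2n}\big[f(u^m)-f(u^{m+n})\big].\tag{4.3}$$

Indeed, $\Lambda\ge1$, so (4.3) is trivial if $f(v)\ge f(u^m)$. Otherwise

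$$\alpha E(u^m)\le\alpha J(v)\log\Lambda+\alpha J(u^m)\le(1+\log\Lambda)f(u^m),$$

and (4.3) follows by summing (4.2) over $m\le\nu<m+n$, since $f(u^\nu)$ is nonincreasing.

**THEOREM 4.2.** *In the continuous setting (C), for every $z\in L^2(\Omega)$ and every $u^0\in V$,*

$$f(u^\nu)\to f(u^*),\qquad\|u^\nu-u^*\|\to0,\qquad J(u^\nu)\to J(u^*).$$

*Proof.* Taking $m=0$ and $n\to\infty$ in (4.3) shows that $\lim f(u^\nu)\le f(v)$ for every $v\in C^\infty(\overline\Omega)$. By Lemma 2.1, the infimum of $f$ over such $v$ is $f(u^*)$. This proves the first limit. The second follows from (2.1), and the third from the first two. $\square$

To obtain the correct rate, we use the fact that the last bracket in (4.3) is itself small when $m$ is large.

**LEMMA 4.3.** *Let $\ell\ge0$, $A>0$, and $\mu\ge1$. Suppose that for each $\varepsilon\in(0,\frac12]$ there is $v\in V$ with $f(v)\le\ell+A\varepsilon$ and $|\nabla v|_\beta\le\beta\mu/\varepsilon$. If $f(u^m)\le F$, then*

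$$f(u^{m+n})-\ell\le\frac{8F\log n+16\mu(A+2F)}{n},\qquad n\ge1.$$

*Proof.* Let $e_n=\max\{f(u^{m+n})-\ell,0\}$ and $G(n)=F\log n+2\mu(A+2F)$. The sequence $e_n$ is nonincreasing and bounded by $F$. We claim that

$$e_{2n}\le\frac{G(n)}n+\frac{e_n}4,\qquad n\ge1.\tag{4.4}$$

This is clear if $e_{2n}=0$. It is also clear if $n<4\mu$, since then $F\le G(n)/n$. In the remaining case, choose $\varepsilon=2\mu/n$ and apply (4.3) from the index $m+n$, with $\Lambda=n/2$. The result is

$$e_{2n}\le\frac{2\mu A}n+\frac{(1+\log n)F}n+\frac{e_n-e_{2n}}4,$$

which implies (4.4).

By (4.4), $2ne_{2n}\le2G(n)+\frac12ne_n$. Since $e_1\le4G(1)$, induction gives $ne_n\le4G(n)$ whenever $n$ is a power of two. By monotonicity, $ne_n\le8G(n)$ for all $n$. $\square$

Combining Lemmas 2.2, 3.2, and 4.3, with $\ell=f(u^*)$, $m=\nu_0$, and $F=3f(0)$, proves the main estimate.

**THEOREM 4.4.** *In setting (C) or (D), let $M=\|z\|_\infty<\infty$ and $u^0\in V$, and let $\nu_0$ be as in Lemma 3.2. Then for all $n\ge1$,*

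$$\frac12\|u^{\nu_0+n}-u^*\|^2\le f(u^{\nu_0+n})-f(u^*)\le f(0)\,\frac{24\log n+C(1+M/\alpha)(1+M/\beta)}n.\tag{4.5}$$

*The constant $C$ depends only on $\Omega$ in setting (C), and only on $d$ in setting (D).*

For finite elements, assume that $h\le\frac14$ and that there is a map $I_h:C^\infty(\overline\Omega)\to V$ with

$$\|\nabla^jI_hv\|_\infty\le C_I\|\nabla^jv\|_\infty,\qquad\|\nabla^j(v-I_hv)\|_1\le C_Ih\|\nabla^{j+1}v\|_1,\qquad j=0,1.\tag{4.6}$$

The Scott–Zhang operator [15] has these properties for continuous piecewise linear elements on shape regular triangulations of a convex polyhedron.

**COROLLARY 4.5.** *In setting (G), assume (4.6) and $M=\|z\|_\infty<\infty$. Let $u_c^*$ be the minimizer of $f$ over $L^2(\Omega)$. Then (4.5) holds with $u_c^*$ in place of $u^*$, after adding $C(1+M/\alpha)f(0)\sqrt h$ to the right hand side. Here $C$ depends only on $\Omega$ and $C_I$.*

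*Proof.* Let $v_t=I_h(u_c^*)_t$ for $\sqrt h\le t\le\frac12$. Lemma 2.1, the proof of Lemma 2.2, and (4.6) give

$$f(v_t)\le f(u_c^*)+A(t+h/t),\qquad|\nabla v_t|_\beta\le\beta\mu/t,$$

with $A$ and $\mu$ of the same form as before. Choose $t=\max(\varepsilon,\sqrt h)$ and apply Lemma 4.3 with $\ell=f(u_c^*)+2A\sqrt h$. $\square$

*Remark 1.* In deblurring, the fit-to-data term is $\frac12\|Ku-z\|^2$ with $K$ bounded on $L^2(\Omega)$. Lemmas 3.1 and 4.1 and inequality (4.3) use only that this term is nonnegative, convex, and quadratic. So in setting (C), whenever the quadratic subproblems have minimizers, the proof of Theorem 4.2 gives $f(u^\nu)\to\inf f$.

*Remark 2.* The coefficient of $\log n/n$ in (4.5) stays bounded as $\beta\to0$, but that of $1/n$ grows like $1/\beta$. We do not know whether this growth is necessary. The case $\beta=0$ is not covered.

## 5. Optimality of the rate.

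A single straight edge shows that the order in Theorem 4.4 cannot be improved.

**THEOREM 5.1.** *In setting (C), let $\Omega=(-1,1)\times(0,1)^{d-1}$ and $z=M\operatorname{sign}x_1$, where $M>\alpha+\beta$. There is $c=c(\alpha,\beta,M)>0$ with the following properties.*

*(i) If $u^0=0$, then $\|u^\nu-u^*\|^2\ge c/\nu$ for all $\nu\ge1$.*

*(ii) For each sufficiently large $\nu$ there is a Lipschitz $u^0$ with $\|\nabla u^0\|_1\le1$ such that*

$$\|u^\nu-u^*\|^2\ge c\,\frac{\log\nu}\nu.\tag{5.1}$$

*(iii) There is a single $u^0\in V$ with $\|\nabla u^0\|_1\le1$ for which (5.1) holds for infinitely many $\nu$.*

*Proof.* We use initial guesses that depend only on $x_1$. Averaging over the other variables increases neither $f$ nor, inductively, $q_\nu$. By uniqueness, $u^*$ and all the iterates depend only on $x_1$, so we may take $d=1$. Assume throughout that $\|(u^0)'\|_1\le1$. In this proof, constants and thresholds for $\nu$ depend only on $\alpha,\beta,M$.

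*Step 1: the flux.* Truncation in (3.1) shows that $|u^\nu|\le M$ for $\nu\ge1$. By (3.2), the flux $p_\nu=(u^\nu)'/a_{\nu-1}$ satisfies

$$\alpha p_\nu'=u^\nu-z,\qquad p_\nu(\pm1)=0.$$

Thus $p_\nu$ is nondecreasing on $(-1,0)$ and nonincreasing on $(0,1)$, and $|p_\nu'|\le2M/\alpha$. In particular $0\le p_\nu\le P_\nu:=p_\nu(0)$. So $u^\nu$ is nondecreasing for $\nu\ge1$, and

$$\int a_\nu\le B:=1+2M+2\beta,\qquad\nu\ge0.\tag{5.2}$$

Integrating the equation for $p_\nu$ over each half of the interval gives

$$2\alpha P_\nu=2M-\int_0^1\big(u^\nu(x)-u^\nu(-x)\big)\,dx\ge2M-\int p_\nu a_{\nu-1}\ge2M-BP_\nu.$$

Hence $P_\nu\ge c_0:=2M/(2\alpha+B)$. With $\sigma=4M/(\alpha c_0)>1$, it follows that

$$p_\nu(x)\ge P_\nu(1-\sigma|x|/2)\ge P_\nu e^{-\sigma|x|}\qquad\text{for }|x|\le1/\sigma.$$

Define

$$\Pi_\nu=\prod_{j=1}^\nu P_j,\qquad Q_\nu=\sum_{j=1}^\nu\Pi_j^{-2},\qquad S_\nu(x)=\Pi_\nu\sqrt{a_0(x)^2+\beta^2Q_\nu}.$$

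Iterating the identity $a_\nu^2=p_\nu^2a_{\nu-1}^2+\beta^2$ yields

$$a_\nu\le S_\nu\ \text{ on }(-1,1),\qquad a_\nu(x)\ge e^{-\sigma\nu|x|}S_\nu(x)\ \text{ for }|x|\le1/\sigma.\tag{5.3}$$

*Step 2: the minimizer jumps.* By uniqueness $u^*$ is odd, and by Theorem 4.2 it is nondecreasing. Comparing it with $u^*+t\operatorname{sign}x$ as $t\downarrow0$ gives $\int_0^1(M-u^*)\le\alpha$. Therefore $0\le M-u^*(1-)\le\alpha$.

Next compare $u^*$ with the odd function equal to $u^*(x+t)$ on $(0,1-t)$ and to $u^*(1-)$ on $(1-t,1)$. This change increases $J$ by at most $2\beta t$, so

$$0\le t\,(M-u^*(1-))^2-\int_0^t(M-u^*)^2+2\alpha\beta t.$$

Dividing by $t$ and letting $t\downarrow0$ gives $(M-u^*(0+))^2\le\alpha^2+2\alpha\beta$. Thus $u^*(0+)\ge\gamma:=M-\alpha-\beta>0$.

For $0<t\le1$ we deduce that

$$\int_{-t}^ta_\nu\le\gamma\quad\Longrightarrow\quad\|u^\nu-u^*\|^2\ge\gamma^2t/2.\tag{5.4}$$

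Indeed, under this hypothesis the values of $u^*-u^\nu$ at $x$ and $-x$ differ by at least $\gamma$ for $0<x<t$.

If $u^0=0$, then $S_\nu$ is constant, and (5.2) and (5.3) give $a_\nu\le S_\nu\le B\sigma\nu$. Taking $t=\gamma/(2B\sigma\nu)$ in (5.4) proves (i).

*Step 3: $Q_\nu\le C\nu$.* By Theorem 4.4, $\|u^\nu-u^*\|^2\le C\log\nu/\nu$ for large $\nu$, uniformly over our initial guesses. So the hypothesis of (5.4) fails for $t_\nu=C_1\log\nu/\nu$, if $C_1$ and $\nu$ are large. By (5.3),

$$\gamma<\int_{-t_\nu}^{t_\nu}a_\nu\le\Pi_\nu\big(B+2\beta t_\nu\sqrt{Q_\nu}\big).$$

Hence $Q_\nu-Q_{\nu-1}=\Pi_\nu^{-2}\le C_2(1+t_\nu^2Q_\nu)$. Once $C_2t_\nu^2\le\frac12$, this implies

$$Q_\nu\le(1+2C_2t_\nu^2)(Q_{\nu-1}+C_2).$$

The series $\sum t_\nu^2$ converges, and the finitely many earlier terms are controlled by $\Pi_j\ge c_0^j$. Therefore $Q_\nu\le C\nu$.

*Step 4: a misplaced edge.* Put $\delta_\nu=\log\nu/(16\sigma\nu)$. Suppose that for some large $\nu$,

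$$\int_{\delta_\nu}^{2\delta_\nu}|(u^0)'|\ge\nu^{-1/8},\qquad\int_{-\delta_\nu}^{\delta_\nu}|(u^0)'|\le\nu^{-1/2}.\tag{5.5}$$

By (5.2) and the lower bound in (5.3), $B\ge e^{-2\sigma\nu\delta_\nu}\Pi_\nu\nu^{-1/8}=\Pi_\nu\nu^{-1/4}$. The upper bound in (5.3) and Step 3 now give

$$\int_{-\delta_\nu}^{\delta_\nu}a_\nu\le B\nu^{1/4}\Big(\nu^{-1/2}+2\beta\delta_\nu\big(1+\sqrt{C\nu}\big)\Big)\le C\nu^{-1/4}\log\nu.$$

For large $\nu$ this is at most $\gamma$, and (5.4) yields (5.1).

It remains to arrange (5.5). Let $g_\nu$ equal $\nu^{-1/8}/\delta_\nu$ on $(\delta_\nu,2\delta_\nu)$ and zero elsewhere. For (ii), take $(u^0)'=g_\nu$. For (iii), take $(u^0)'=\sum_jg_{n_j}$, where $3\le n_1<n_2<\cdots$ increase so fast that

$$\sum_jn_j^{-1/8}\le1,\qquad\sum_{i>j}n_i^{-1/8}\le n_j^{-1/2}\quad\text{for all }j.$$

Since $\delta_\nu$ decreases for $\nu\ge3$, (5.5) holds at every $\nu=n_j$. $\square$

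*Remark 3.* For these data, the supremum of $f(u^\nu)-f(u^*)$ over $\|\nabla u^0\|_1\le1$ has exact order $\log\nu/\nu$. The same is true of $\|u^\nu-u^*\|^2$. For the particular guess $u^0=0$, our upper and lower bounds differ by the logarithm.

## 6. Linear convergence results.

Theorem 5.1 rules out a general linear rate in function space. We now assume that $u^*\in V$ and that

$$\Lambda_*=\big\||\nabla u^*|_\beta\big\|_\infty/\beta<\infty.$$

This is automatic in settings (G) and (D). In these two settings let $K_N$ satisfy $\|\nabla v\|\le K_N\|v\|$ for all $v\in V$, and put $\kappa=\alpha K_N^2/\beta$. In setting (C) put $\kappa=\infty$. Write $e_\nu=f(u^\nu)-f(u^*)$.

The standard argument for linear convergence uses $I\le I+\alpha L(u)\le(1+\kappa)I$, and shows that $e_\nu$ is halved in $O(1+\kappa)$ steps. The entropy leads to the smaller power $\kappa^{2/3}$.

**THEOREM 6.1.** *Assume that $u^*\in V$ and $\Lambda_*<\infty$, and let $\Gamma=\min(\Lambda_*^2,\kappa^{2/3})$. For every $u^0\in V$ and every $m\ge0$,*

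$$e_{m+n}\le\tfrac12e_m\qquad\text{whenever }n\ge\Lambda_*+4\Gamma.\tag{6.1}$$

*In settings (G) and (D), $n\ge2+4\Gamma$ suffices once $e_m$ is sufficiently small.*

*Proof.* Take $v=u^*$ in (4.1). We first show that

$$\alpha E(u)\le2\Gamma\,\big(f(u)-f(u^*)\big),\qquad u\in V.\tag{6.2}$$

Let $s=|\nabla(u-u^*)|$ and $w=\nabla u\cdot\nabla u^*+\beta^2$. The Euler–Lagrange equation for $u^*$, tested with $u-u^*$, gives

$$f(u)-f(u^*)=\frac12\|u-u^*\|^2+\alpha\int R,\qquad R=a-\frac wb.$$

Since $a^2b^2-w^2\ge\beta^2s^2$ and $|w|\le ab$,

$$R\ge\frac{\beta^2s^2}{2ab^2}.\tag{6.3}$$

By Taylor's formula and $|a-b|\le s$, the integrand $\psi$ in (4.1) satisfies

$$\psi\le s^2\int_0^1\frac{(1-t)\,dt}{(1-t)a+tb}.$$

Dropping $tb$ and using (6.3) gives $\psi\le s^2/a\le2\Lambda_*^2R$. This proves (6.2) with $\Lambda_*^2$ in place of $\Gamma$.

If $\kappa<\infty$, we can instead bound the denominator by means of $x+y\ge3(xy^2/4)^{1/3}$. Together with (6.3), this gives

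$$\psi\le4^{1/3}s^2(ab^2)^{-1/3}\le2\beta^{-2/3}s^{4/3}R^{1/3}.$$

Put $X=\|u-u^*\|^2$ and $Y=\alpha\int R$. Hölder's inequality and $\int s^2\le K_N^2X$ yield

$$\alpha E(u)\le2\kappa^{2/3}X^{2/3}Y^{1/3}\le2\kappa^{2/3}\big(\tfrac12X+Y\big).$$

This completes the proof of (6.2).

Summing (4.2) and using (6.2), we obtain $ne_{m+n}\le(2\Gamma+\Lambda/2)e_m$ for any $\Lambda$ such that $b\le\Lambda a_\nu$ for all $\nu\ge m$. The choice $\Lambda=\Lambda_*$ is always admissible and gives (6.1). In finite dimensions, (2.1) and the equivalence of norms show that $\Lambda=2$ is admissible when $e_m$ is small. $\square$

**COROLLARY 6.2.** *(i) In setting (C), if $z\in W^{1,\infty}(\Omega)$, then $e_\nu$ decays geometrically for every $u^0\in V$.*

*(ii) In setting (D), with $M=\|z\|_\infty$ and any $u^0$, the error $e_\nu$ is at least halved in every block of*

$$\Big\lceil C\Big(1+\frac M{\beta h}+\Big(\frac\alpha{\beta h^2}\Big)^{2/3}\Big)\Big\rceil$$

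*steps. For fixed $\alpha,\beta,M$, this is $O(h^{-4/3})$.*

*Proof.* Łasica and Rybka [13] prove that on a bounded convex domain, the minimizer of a convex integral of the gradient with linear growth, plus an $L^2$ fidelity term, belongs to $W^{1,p}$ whenever the datum does, for $1\le p\le\infty$. With $p=\infty$ this gives $\Lambda_*<\infty$, and hence (i). For (ii), take $K_N^2=4d/h^2$ and note that $\Lambda_*\le1+2\sqrt d\,M/(\beta h)$ by Lemma 2.2. $\square$

The last result shows that the exponents $2/3$ and $4/3$ cannot be lowered, even locally.

**PROPOSITION 6.3.** *In setting (D), let $N\ge3$ be odd and $\kappa_0=\alpha/(\beta h^2)\ge1$. There are data with $\|z\|_\infty\le4(\alpha+\beta)$ such that, for each $n<\kappa_0^{2/3}/6$, one has $e_n>\frac12e_0$ for some initial guesses arbitrarily close to $u^*$.*

*Proof.* By using functions of the first index only, we may take $d=1$. Write $N=2k+1$ and put

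$$p_i=\sqrt{1-\kappa_0^{-2/3}}\ \frac{\min(i+1,\,2k-i)}{k},\qquad b_i=\frac{\beta}{\sqrt{1-p_i^2}},\qquad-1\le i\le2k.$$

Define

$$u_0^*=0,\qquad u^*_{i+1}=u_i^*+hp_ib_i,\qquad z_i=u_i^*-\frac\alpha h(p_i-p_{i-1}).$$

Then $|\nabla u^*|_\beta=b$ and $\nabla u^*/b=p$. So $u^*$ satisfies the Euler–Lagrange equation and is the minimizer for $z$. We have $b_{k-1}=b_k=\beta\kappa_0^{1/3}$, and

$$\|u^*\|_\infty\le2h\beta\kappa_0^{1/3}+2h\beta\sum_{j=1}^{k-1}(1-j/k)^{-1/2}\le2(\alpha\beta^2)^{1/3}+2\beta.$$

Since $|p_i-p_{i-1}|\le1/k\le3h$, it follows that $\|z\|_\infty\le4(\alpha+\beta)$.

The iteration map is $u\mapsto u-(I+\alpha L(u))^{-1}f'(u)$. Its derivative at $u^*$ is $I-W^{-1}H$, where $W=I+\alpha L(u^*)$ and $H=f''(u^*)$. These operators are given by

$$\langle W\varphi,\varphi\rangle=\|\varphi\|^2+\alpha\int\frac{|\nabla\varphi|^2}b,\qquad\langle H\varphi,\varphi\rangle=\|\varphi\|^2+\alpha\beta^2\int\frac{|\nabla\varphi|^2}{b^3}.$$

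For the indicator of the grid point $k$, the two forms equal $h(1+2\kappa_0^{2/3})$ and $3h$. Hence the least eigenvalue $\lambda\in(0,1]$ of $W^{-1}H$ is at most $\frac32\kappa_0^{-2/3}$. Let $\varphi$ be a corresponding eigenvector, and take $u^0=u^*+t\varphi$. As $t\to0$,

$$\frac{e_n}{e_0}\to(1-\lambda)^{2n}\ge1-3n\kappa_0^{-2/3}>\frac12.\qquad\square$$

*Remark 4.* Dobson and Vogel [11, Remark 3] report that convergence slows as the grid is refined. For forward differences and uniformly bounded data, the results above describe this effect. The worst-case number of steps needed to halve the error has exact order $h^{-4/3}$. Yet for initial guesses with $J(u^0)$ uniformly bounded, the number of steps needed to reach a fixed tolerance $\delta$ is $O(\delta^{-1}\log\delta^{-1})$ on every grid.

## REFERENCES

[1] R. Acar and C. R. Vogel, *Analysis of bounded variation penalty methods for ill-posed problems*, Inverse Problems, vol. 10 (1994), pp. 1217–1229.

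[2] L. Ambrosio, N. Fusco, and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press (2000).

[3] G. Aubert and L. Vese, *A variational method in image recovery*, SIAM J. Numer. Anal., vol. 34 (1997), pp. 1948–1979.

[4] A. Beck, *On the convergence of alternating minimization for convex programming with applications to iteratively reweighted least squares and decomposition schemes*, SIAM J. Optim., vol. 25 (2015), pp. 185–209.

[5] A. Chambolle and P.-L. Lions, *Image recovery via total variation minimization and related problems*, Numer. Math., vol. 76 (1997), pp. 167–188.

[6] T. F. Chan and P. Mulet, *On the convergence of the lagged diffusivity fixed point method in total variation image restoration*, SIAM J. Numer. Anal., vol. 36 (1999), pp. 354–367.

[7] P. Charbonnier, L. Blanc-Féraud, G. Aubert, and M. Barlaud, *Deterministic edge-preserving regularization in computed imaging*, IEEE Trans. Image Process., vol. 6 (1997), pp. 298–311.

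[8] L. Chizat, *Convergence rates of gradient methods for convex optimization in the space of measures*, Open J. Math. Optim., vol. 3 (2022); arXiv:2105.08368.

[9] I. Csiszár and G. Tusnády, *Information geometry and alternating minimization procedures*, Statist. Decisions, Supplement 1 (1984), pp. 205–237.

[10] L. Diening, M. Fornasier, R. Tomasi, and M. Wank, *A relaxed Kačanov iteration for the p-Poisson problem*, Numer. Math., vol. 145 (2020), pp. 1–34.

[11] D. C. Dobson and C. R. Vogel, *Convergence of an iterative method for total variation denoising*, SIAM J. Numer. Anal., vol. 34 (1997), pp. 1779–1791.

[12] M. Jacobs, F. Léger, W. Li, and S. Osher, *Solving large-scale optimization problems with a convergence rate independent of grid size*, SIAM J. Numer. Anal., vol. 57 (2019), pp. 1100–1123.

[13] M. Łasica and P. Rybka, *Existence of $W^{1,1}$ solutions to a class of variational problems with linear growth on convex domains*, Indiana Univ. Math. J., vol. 70 (2021); arXiv:2001.00815.

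[14] L. I. Rudin, S. Osher, and E. Fatemi, *Nonlinear total variation based noise removal algorithms*, Physica D, vol. 60 (1992), pp. 259–268.

[15] L. R. Scott and S. Zhang, *Finite element interpolation of nonsmooth functions satisfying boundary conditions*, Math. Comp., vol. 54 (1990), pp. 483–493.

[16] D. Straszak and N. K. Vishnoi, *IRLS and slime mold: equivalence and convergence*, arXiv:1601.02712 (2016).

[17] C. R. Vogel and M. E. Oman, *Iterative methods for total variation denoising*, SIAM J. Sci. Comput., vol. 17 (1996), pp. 227–238.

[18] H. Voss and U. Eckhardt, *Linear convergence of generalized Weiszfeld's method*, Computing, vol. 25 (1980), pp. 243–251.
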